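# LAST-ITERATE RATE $t^{-1/3}$ FOR BOUNDED MULTIVALUED MONOTONE VARIATIONAL INEQUALITIES: A PROJECTION METHOD AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone variational inequalities on a bounded closed convex subset of a Hilbert space, under the usual maximality assumption. The cost operator is bounded, but may be multivalued and discontinuous. We ask how fast the points at which it is evaluated can themselves become approximate solutions. We give a method with one evaluation and one projection per iteration whose $t$-th iterate has dual gap $O(t^{-1/3})$ for every $t$, independently of the dimension. Its iterates converge in norm to a solution. In infinite dimension, no deterministic method can guarantee a gap $o(t^{-1/3}(\ln t)^{-1/6})$ at its evaluation points, even for convex-concave saddle problems. For unbiased evaluations with bounded variance, we show that the best dimension-free root-mean-square rate of a randomized method is exactly of order $t^{-1/3}$.

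*2020 Mathematics Subject Classification.* 65K15, 47J20, 90C60.

*Key words and phrases.* Multivalued variational inequalities, projection method, inexact proximal point method, last-iterate convergence, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $F:K\to 2^H$ is a monotone operator with nonempty values. The problem under study is

$$\text{find } x^*\in K \text{ and } v^*\in F(x^*) \text{ with } \langle v^*,x-x^*\rangle\ge 0\quad \forall x\in K. \qquad \mathrm{VIP}(K,F)$$

Writing $N_K$ for the normal cone, we make the following standing assumption.

**(A)** The diameter of $K$ is at most $D>0$, all elements of $F(K)$ have norm at most $M>0$, and $T:=F+N_K$ is maximal monotone.

In $\mathbb R^n$, this holds for some $D$ and $M$ whenever $K$ is compact and $F$ is upper semicontinuous with compact convex values. The accuracy of $x\in K$ is measured by the dual gap

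$$G(x):=\sup\{\langle v,x-y\rangle:\ y\in K,\ v\in F(y)\}.$$

A *method* chooses points $x^0,x^1,\dots$ in $K$. After choosing $x^t$ it receives one arbitrary element $v^t\in F(x^t)$, and it has no other access to $F$. We call the $x^t$ its *test points*. We seek bounds on $G(x^t)$ that hold at every time $t$. Such bounds are needed when an evaluation requires putting a decision into effect, as in a repeated game.

Anh, Muu and Strodiot [2] studied a method with one projection per iteration for strongly monotone, non-Lipschitz $F$. For merely monotone $F$, they proposed to use it inside an inexact proximal point method, but gave no bound on the total work. The plain projection method also converges for paramonotone operators [6], but it fails for a rotation. There are two classical remedies. Averaging gives a gap $O(t^{-1/2})$ [8, 15], but only at auxiliary points. Iterative regularization [4, 7] makes the test points converge, and balancing its bias against its error gives the rate $t^{-1/4}$.

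When $F$ is the subdifferential of a convex function, Nesterov and Shikhman [16] obtained the optimal rate $t^{-1/2}$ at all test points. For Lipschitz monotone operators with noisy evaluations, recent single-call methods have last-iterate exponent $1/4$; see [14, 21] and their references. Faster rates are known in the Lipschitz case for the final output of a method [10], or when one random sample can be evaluated at several points [9]. For matrix games with bandit feedback, Fiegel et al. [12] showed that uncoupled players must converge more slowly than their averages could.

We show that for general monotone operators the right exponent is $1/3$. The results are the following.

(i) Under (A), with $D$ and $M$ known, a method with one projection per iteration satisfies $G(x^t)\le CMD(t+1)^{-1/3}$ for all $t$, where $C$ is an absolute constant. Its test points converge in norm to a solution (Theorem 2.1).

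(ii) No deterministic method has a dimension-free guarantee $o(t^{-1/3}(\ln t)^{-1/6})$, even for saddle problems (Theorem 3.1). Hence the theorem of [16] does not extend from convex minimization to convex-concave games.

(iii) With unbiased evaluations of bounded variance, the optimal dimension-free root-mean-square gap of randomized methods has order exactly $t^{-1/3}$. The upper bound needs no Lipschitz condition, and the lower bound holds for affine operators (Theorems 4.1 and 4.2).

Section 2 presents the method and its analysis. Section 3 contains the lower bound for exact evaluations, and Section 4 treats noisy ones. The letter $C$ denotes absolute constants, which may change from line to line and have not been optimized.

## 2. An anchored projection method

We use standard facts on maximal monotone operators from [5].

**Definition 2.1.** Put $\lambda:=D/M$ and $J:=(I+\lambda T)^{-1}$. The *residual* of $x\in H$ is $r(x):=\|x-Jx\|$.

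The mapping $J$ sends $H$ into $K$, and both $J$ and $I-J$ are nonexpansive. The fixed points of $J$ form the solution set $S$ of VIP$(K,F)$, which is nonempty, closed and convex. If $y\in K$ and $v\in F(y)$, monotonicity of $T$ gives

$$\langle v,x-y\rangle\le\langle v,x-Jx\rangle+\lambda^{-1}\langle x-Jx,Jx-y\rangle .$$

Therefore

$$G(x)\le 2M\,r(x). \tag{2.1}$$

The method works in stages, numbered from $k=6$ for convenience. Each stage applies the projection method to one proximal subproblem, whose center is pulled slightly towards the starting point. We write $P_K$ for the projection onto $K$.

**ALGORITHM 2.1**

**Step 0.** Pick $x^0\in K$. Put $t:=0$, $k:=6$ and $y^6:=x^0$.

**Step 1.** Select $\rho_k\in(0,1/k^2]$ and an integer $m_k$ with $\alpha_k:=(1-\rho_k)^{m_k}\le 1/2$. Put

$$t_k:=t,\qquad \mu_k:=4/k,\qquad c^k:=\mu_kx^0+(1-\mu_k)y^k .$$

**Step 2.** Repeat $m_k$ times: take any $v^t\in F(x^t)$, compute

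$$w^t:=c^k-x^t-\lambda v^t,\qquad x^{t+1}:=P_K(x^t+\rho_kw^t),$$

and increase $t$ by one.

**Step 3.** Put $y^{k+1}:=x^t$, increase $k$ by one and return to Step 1.

We say that $t$ belongs to stage $k$ if $t_k\le t<t_{k+1}$. The parameters are chosen by the following rule. Starting from $h_6:=1$, let

$$\sigma_k:=\frac{h_k}{300},\qquad \rho_k:=\frac{\sigma_k^2}{k^2},\qquad m_k:=\Big\lceil\frac{2}{\rho_k}\ln\frac1{\sigma_k}\Big\rceil, \tag{2.2}$$

$$h_{k+1}:=7-\max\Big\{6,\ \frac{k\|y^{k+1}-y^k\|}{D}\Big\}-3\sigma_k . \tag{2.3}$$

**Remark 2.1.** (i) The outer scheme is Halpern's iteration [13] for the resolvent, as in [23]. Its inexact implementation for Lipschitz operators is studied in [11], and a related two-anchor scheme for games in [1].

(ii) If the errors of the stages are added by the triangle inequality, stage $k$ needs accuracy $k^{-2}$. This costs about $k^4$ steps and leads to the rate $t^{-1/5}$. We show that the errors of the projection method add in squares, so that accuracy of order $1/k$ suffices on average. Rule (2.3) raises the accuracy in the rare stages where the residual comes close to a prescribed barrier.

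**Theorem 2.1.** *Assume* (A). *Algorithm 2.1 with the rule* (2.2)–(2.3) *is well defined, and for every choice of the elements $v^t\in F(x^t)$,*

$$G(x^t)\le 2M\,r(x^t)\le \frac{CMD}{(t+1)^{1/3}}\qquad\forall t\ge0 .$$

*Moreover, $x^t$ converges in norm to the projection of $x^0$ onto $S$.*

The proof rests on two lemmas. After rescaling, we assume in all proofs concerning Algorithm 2.1 that $D=M=\lambda=1$. With Section 4 in mind, we allow perturbed directions $w^t=c^k-x^t-v^t-\xi^t$ in one of two settings.

- *Exact setting.* Here $\xi^t=0$, the parameters may depend on the past, and the expectation sign $\mathbb E$ can be ignored.
- *Noisy setting.* The parameters are fixed in advance. Given the past, including $x^t$ and $v^t$, the vector $\xi^t$ has mean zero and second moment at most $1$.

In both settings $\mathbb E\|w^t\|^2\le5$, because $c^k\in K$. Define

$$Q_ky:=J(\mu_kx^0+(1-\mu_k)y),\qquad p^k:=Q_ky^k=Jc^k,\qquad q_k:=\max\{6,\ k\|y^k-p^k\|\}.$$

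Then $q_6=6$, and for $y,y'\in K$,

$$\|Q_ky-Q_{k+1}y'\|\le(1-\mu_k)\|y-y'\|+\frac4{k(k+1)} . \tag{2.4}$$

For $t$ in stage $k$, let $\omega_t:=\rho_k(1-\rho_k)^{t_{k+1}-1-t}/(1-\alpha_k)$. These weights sum to one over the stage. With all sums taken over stage $k$, put

$$\tilde y^k:=\frac{y^{k+1}-\alpha_ky^k}{1-\alpha_k},\qquad \bar\xi^k:=\sum_t\omega_t\xi^t,$$

$$\eta_k:=\sum_t\omega_t\big(\rho_k\|w^t\|^2-2\langle\xi^t,x^t-p^k\rangle\big)+\frac{\alpha_k\|y^{k+1}-y^k\|^2}{(1-\alpha_k)^2}.$$

In particular,

$$\mathbb E\eta_k\le5\rho_k+\frac{\alpha_k}{(1-\alpha_k)^2}\,\mathbb E\|y^{k+1}-y^k\|^2 . \tag{2.5}$$

The first lemma compares one stage with the exact resolvent at an *arbitrary* point $z$. In the exact setting, the error term does not grow with the distance to $z$. Errors enter in a similar way in the hybrid proximal method of Solodov and Svaiter [22].

**Lemma 2.1.** a) *We have $\eta_k\ge0$, and for every $z\in H$,*

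$$\|\tilde y^k-Jz\|^2+\tfrac12\|(c^k-p^k)-(z-Jz)\|^2\le\|c^k-z\|^2+2\eta_k-2\langle\bar\xi^k,p^k-Jz\rangle .$$

b) *For $0\le j\le m_k$,*

$$\mathbb E\|x^{t_k+j}-p^k\|^2\le(1-2\rho_k)^j\,\mathbb E\|y^k-p^k\|^2+3\rho_k .$$

c) *For $t$ in stage $k$, we have $\mathbb E\,r(x^t)^2\le 9\,\mathbb Eq_k^2/k^2$.*

*Proof.* We drop the index $k$ and put $u:=Jz$. Since $z-u\in T(u)$ and $v^t\in T(x^t)$, we have $\langle v^t-(z-u),x^t-u\rangle\ge0$. Hence

$$\begin{aligned}2\langle c-x^t-v^t,x^t-u\rangle&\le2\langle c-z+u-x^t,x^t-u\rangle\\&=\|c-z\|^2-\|c-z+u-x^t\|^2-\|x^t-u\|^2 .\end{aligned}$$

As $u\in K$ and $P_K$ is nonexpansive, it follows that

$$\begin{aligned}\|x^{t+1}-u\|^2\le{}&(1-\rho)\|x^t-u\|^2+\rho\|c-z\|^2-\rho\|c-z+u-x^t\|^2\\&+\rho^2\|w^t\|^2-2\rho\langle\xi^t,x^t-u\rangle .\end{aligned}\tag{2.6}$$

Iterate (2.6) over the stage and use the identity

$$\|y^{k+1}-u\|^2-\alpha\|y^k-u\|^2=(1-\alpha)\|\tilde y-u\|^2-\frac{\alpha}{1-\alpha}\|y^{k+1}-y^k\|^2 .$$

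After division by $1-\alpha$ we get

$$\|\tilde y-u\|^2+\sum_t\omega_t\|c-z+u-x^t\|^2\le\|c-z\|^2+\eta-2\langle\bar\xi,p-u\rangle . \tag{2.7}$$

For $z=c$ we have $u=p$, so $0\le\sum_t\omega_t\|x^t-p\|^2\le\eta$. For general $z$ this implies

$$\tfrac12\|c-z+u-p\|^2\le\sum_t\omega_t\|c-z+u-x^t\|^2+\eta .$$

Together with (2.7), this proves a).

Taking $z=c$ in (2.6) gives $\mathbb E\|x^{t+1}-p\|^2\le(1-2\rho)\mathbb E\|x^t-p\|^2+5\rho^2$, and b) follows.

Finally, $r(p)=\|Jc-Jp\|\le\|c-p\|\le(q_k+4)/k$ and $r(x^t)\le r(p)+\|x^t-p\|$. By b) and $\rho\le1/k^2$,

$$k\,(\mathbb E\,r(x^t)^2)^{1/2}\le2(\mathbb Eq_k^2)^{1/2}+4+\sqrt3 .$$

Since $q_k\ge6$, this proves c). □

**Lemma 2.2.** *For all integers $6\le a\le b$,*

$$\mathbb E\sum_{k=a}^b(q_k-q_a)_+^2\le16\sum_{k=a}^bk^2\,\mathbb E\eta_k .$$

*Proof.* We compare the algorithm with an exact iteration started at stage $a$:

$$z^a:=y^a,\qquad u^k:=Q_kz^k,\qquad z^{k+1}:=\alpha_kz^k+(1-\alpha_k)u^k .$$

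All these points lie in $K$. Let $R_k:=\|z^k-u^k\|$. Arguing as in [19], we obtain from (2.4) and $\alpha_k\le1/2$ that

$$R_{k+1}\le\alpha_kR_k+(1-\mu_k)(1-\alpha_k)R_k+\frac4{k(k+1)}\le\Big(1-\frac2k\Big)R_k+\frac4{k(k+1)} .$$

Thus $(k+1)R_{k+1}\le(1-1/k)\,kR_k+4/k$. By induction, $kR_k\le q_a$ for all $k\ge a$. Setting

$$e^k:=y^k-z^k,\qquad f^k:=(y^k-p^k)-(z^k-u^k),$$

we conclude that

$$(q_k-q_a)_+\le k\|f^k\| . \tag{2.8}$$

Apply Lemma 2.1 a) with $z=\mu_kx^0+(1-\mu_k)z^k$. Then $Jz=u^k$ and $c^k-z=(1-\mu_k)e^k$, while $(c^k-p^k)-(z-Jz)=f^k-\mu_ke^k$. We have

$$\tfrac14\|f^k\|^2\le\tfrac12\|f^k-\mu_ke^k\|^2+\tfrac12\mu_k^2\|e^k\|^2 ,$$

and $(1-\mu_k)^2+\mu_k^2/2\le1-\mu_k$ because $\mu_k\le2/3$. Hence

$$\|\tilde y^k-u^k\|^2+\tfrac14\|f^k\|^2\le(1-\mu_k)\|e^k\|^2+2\eta_k-2\langle\bar\xi^k,p^k-u^k\rangle .$$

The last term has mean zero, since $p^k-u^k$ is determined at the start of stage $k$. Now $e^{k+1}=\alpha_ke^k+(1-\alpha_k)(\tilde y^k-u^k)$. Convexity of the squared norm, $\alpha_k\le1/2$ and $\eta_k\ge0$ give

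$$\mathbb E\|e^{k+1}\|^2+\tfrac18\mathbb E\|f^k\|^2\le\Big(1-\frac2k\Big)\mathbb E\|e^k\|^2+2\,\mathbb E\eta_k .$$

Multiply by $k^2$, use $k^2-2k\le(k-1)^2$ and sum over $k$. Since $e^a=0$, the claim follows from (2.8). □

*Proof of Theorem 2.1.* We work in the exact setting and proceed in three parts.

*The barrier is never reached.* We show by induction that

$$0<h_k\le1,\qquad q_k\le7-h_k . \tag{2.9}$$

This holds for $k=6$. Suppose it holds for $k$. Then (2.2) gives $\alpha_k\le\sigma_k^2$ and $(1-2\rho_k)^{m_k}\le\sigma_k^4$. In particular the parameters are admissible, and Lemma 2.1 b) yields

$$k\|y^{k+1}-p^k\|\le(49\sigma_k^4+3\sigma_k^2)^{1/2}\le2\sigma_k . \tag{2.10}$$

Thus $\Delta_k:=\max\{6,k\|y^{k+1}-y^k\|\}$ satisfies $\Delta_k\le q_k+2\sigma_k$. By (2.3),

$$1\ge h_{k+1}\ge7-q_k-\frac{h_k}{60}\ge\frac{59}{60}h_k . \tag{2.11}$$

On the other hand, (2.4) and (2.10) give

$$(k+1)\|y^{k+1}-p^{k+1}\|\le3\sigma_k+\Big(1-\frac3k\Big)\Delta_k+\frac4k\le3\sigma_k+\Delta_k=7-h_{k+1}.$$

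This proves (2.9). From (2.5) and $\Delta_k\le7+2\sigma_k$ we also obtain $k^2\eta_k\le55\sigma_k^2$. Lemma 2.2 therefore gives

$$\sum_{k=a}^b(q_k-q_a)_+^2\le\frac1{100}\sum_{k=a}^bh_k^2 . \tag{2.12}$$

*Expensive stages are rare.* Fix $N\ge6$, and let $n(h)$ be the number of indices $k\in[6,N]$ with $h_k\le h$. Let $0<h<1$, and split these indices into maximal intervals $[a,b]$ of consecutive integers. For each interval we have $a>6$ and $h_{a-1}>h$. By (2.9) and (2.11), $q_a\le7-59h/60$.

Suppose that $6\le k<N$ and $h_{k+1}\le h/2$. By (2.11), $h_k\le h$, so $k$ lies in one of the intervals $[a,b]$. Again by (2.11), $q_k\ge7-31h/60$, and so $q_k-q_a\ge7h/15$. Summing (2.12) over the intervals, we find

$$\Big(\frac{7h}{15}\Big)^2n(h/2)\le\frac{h^2}{100}\,n(h).$$

Hence $n(h/2)\le n(h)/16$, and $n(2^{-i})\le16^{1-i}N$ for all $i\ge0$. Since $m_k\le Ck^2h_k^{-3}$,

$$t_{N+1}=\sum_{k=6}^Nm_k\le CN^2\sum_{i\ge0}8^{i+1}\,16^{1-i}N\le CN^3 .$$

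If $t$ belongs to stage $N$, then $t+1\le CN^3$, while $r(x^t)\le21/N$ by Lemma 2.1 c) and (2.9). With (2.1), this proves the rate.

*Convergence in norm.* Let $x^*$ be the projection of $x^0$ onto $S$. Since $r(c^k)\le11/k$ and $I-J$ is demiclosed, all weak cluster points of $\{c^k\}$ lie in $S$. Consequently

$$\beta_k:=2\langle x^0-x^*,c^k-x^*\rangle+2\eta_k/\mu_k$$

satisfies $\limsup_k\beta_k\le0$. Lemma 2.1 a) with $z=x^*$ gives

$$\|\tilde y^k-x^*\|^2\le\|c^k-x^*\|^2+2\eta_k\le(1-\mu_k)\|y^k-x^*\|^2+\mu_k\beta_k .$$

With $\gamma_k:=(1-\alpha_k)\mu_k\in[2/k,1)$, convexity yields

$$\|y^{k+1}-x^*\|^2\le(1-\gamma_k)\|y^k-x^*\|^2+\gamma_k\beta_k .$$

As $\sum_k\gamma_k=\infty$, iterating this inequality shows that $\limsup_k\|y^k-x^*\|^2\le\limsup_k\beta_k\le0$. Finally, $\|x^t-y^k\|\le C/k$ throughout stage $k$, by Lemma 2.1 b) and (2.9). Hence $x^t\to x^*$. □

## 3. A lower bound for deterministic methods

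Let $X$ and $Y$ be Hilbert spaces, and let $K\subset X\times Y$ be the product of their closed unit balls. Consider functions $\varphi:X\times Y\to\mathbb R$ that are convex and $2$-Lipschitz in $x$, and concave and $1$-Lipschitz in $y$. The operator

$$F(x,y):=\partial_x\varphi(x,y)\times\partial_y(-\varphi)(x,y)$$

is maximal monotone on $X\times Y$ [18] and has full domain. Its restriction to $K$ therefore satisfies (A), with $M=\sqrt5$ and $D=2\sqrt2$.

Fix a deterministic method, with no restriction on its memory or computations. In this section its test points are written $(x^t,y^t)$. Let $\varepsilon_t$ be the supremum of $G(x^t,y^t)$ over all such $\varphi$ and all single-valued selections of $F$ used to answer the method.

**Theorem 3.1.** *Let $\nu\ge5$ be an integer and $N:=64^\nu$. Suppose that $X$ and $Y$ have dimension greater than $3N$. Then for every deterministic method there is $t\in[N^{1/3},N]$ such that*

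$$\varepsilon_t\ge\frac1{5\,t^{1/3}(\ln t)^{1/6}} .$$

*In particular, if $X$ and $Y$ are infinite-dimensional, this inequality holds for infinitely many $t$.*

The proof uses a resisting oracle in the sense of [15] to make the method travel along several directions in succession. Its main point is a speed limit: a method that must keep its gap below $\varepsilon$ on every instance advances, in the long run, by only $O(\varepsilon^3)$ per evaluation.

*Proof.* Put $n_0:=4^\nu=N^{1/3}$ and $s:=1/(2\sqrt\nu)$. Suppose that the inequality fails for all $t\in[n_0,N]$. Since $\nu\ge5$, we then have

$$\varepsilon_t\le\frac s8\quad(n_0\le t\le N),\qquad \varepsilon_N<4^{-\nu-1},\qquad \sum_{t=n_0}^N\varepsilon_t^3\le\frac{2\sqrt{\ln N}}{125}<\frac{\sqrt\nu}{25}. \tag{3.1}$$

*The basic instance.* Let $L:=n_0+\nu$ and $\gamma:=2^{-\nu-1}$. Define

$$a_i=s_i:=\gamma\quad(1\le i\le n_0),\qquad a_{n_0+j}:=2^{-j}\gamma,\quad s_{n_0+j}:=s\quad(1\le j\le\nu).$$

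The $a_i$ are nonincreasing, $\sum_is_i^2=1/2$, and $a_i/s_i\le1/2$ for $i>n_0$. We shall choose orthonormal vectors $d_1,\dots,d_L\in X$ and $e_0,\dots,e_N\in Y$, and set

$$\ell_i(x):=a_i\Big(1-\frac{\langle d_i,x\rangle}{s_i}\Big),\qquad f:=\max_i\ell_i,\qquad \Lambda:=\operatorname{conv}\{0,e_0,\dots,e_N\},$$

$$\varphi_0(x,y):=f(x)+\min_{e\in\Lambda}\langle e,y\rangle .$$

The vectors are chosen while the method runs. Suppose that $d_1,\dots,d_m$ have been chosen when $(x^t,y^t)$ is proposed, with $m=0$ at the start. We do the following.

1. If $m<L$ and $\ell_i(x^t)<a_{m+1}$ for all $i\le m$, choose a unit vector $d_{m+1}$ orthogonal to $d_1,\dots,d_m,x^0,\dots,x^t$. Put $\tau_{m+1}:=t$ and increase $m$ by one.
2. Choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1},y^0,\dots,y^t$.
3. Let $i(t)$ be the least maximizer of $\ell_i(x^t)$ over $i\le m$, and $j(t)$ the least minimizer of $\langle e_j,y^t\rangle$ over $j\le t$. Answer with $(\nabla\ell_{i(t)},-e_{j(t)})$.

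After time $N$, complete the orthonormal family $\{d_i\}$ by vectors orthogonal to $x^0,\dots,x^N$. The dimension assumption allows all these choices.

If $d_i$ is chosen after time $t$, then $\ell_i(x^t)=a_i\le\ell_{i(t)}(x^t)$. Also $\langle e_j,y^t\rangle=0$ for $j\ge t$. Thus $i(t)$ and $j(t)$ remain the least optimal indices in the completed families, and $e_{j(t)}$ minimizes $\langle\cdot,y^t\rangle$ over $\Lambda$. The answers therefore come from a single-valued selection of the operator of $\varphi_0$.

All the $\ell_i$ vanish at $x^\circ:=\sum_is_id_i$, and $\|x^\circ\|\le1$. So each $(\nabla\ell_i,0)$ belongs to $F(x^\circ,0)$, which gives $G(x,y)\ge\ell_i(x)$. By (3.1),

$$\ell_L(x^N)\le\varepsilon_N<a_L/2 .$$

Hence $d_L$ was chosen before time $N$. With $\tau_{L+1}:=N$, we have $n_0\le\tau_{n_0+1}<\dots<\tau_{L+1}$. For $n_0<i\le L$, the construction gives $\ell_i(x^{\tau_{i+1}})<a_i/2$. Consequently

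$$\langle d_i,x^t\rangle=0\quad(t\le\tau_i),\qquad \langle d_i,x^{\tau_{i+1}}\rangle>s/2 . \tag{3.2}$$

*An indistinguishable instance.* Fix $i>n_0$, and write $d:=d_i$ and $u_t:=\langle d,x^t\rangle$. We claim that for $t\le N$ and $c\ge0$,

$$\sum_{l<t}(u_l-c)_+^2\le1\quad\Longrightarrow\quad u_t\le c+2\varepsilon_t . \tag{3.3}$$

Let $b_j$ be the largest of the numbers $(u_l-c)_+$ with $l<t$ and $j(l)=j$, or $0$ if there is none. The vector $b:=\sum_jb_je_j$ has norm at most $1$. Define

$$\varphi_1(x,y):=f(x)+\min_{e\in\Lambda}\Big\{\langle e,y\rangle+\big(\langle d,x\rangle-c-\langle e,b\rangle\big)_+\Big\}.$$

The expression in braces is jointly convex in $(x,e)$ and affine in $y$. So $\varphi_1$ is convex-concave, and it has the required Lipschitz constants. Clearly $\varphi_1\ge\varphi_0$.

For $l<t$, the choice $e=e_{j(l)}$ makes the positive part vanish at $x^l$. Hence

$$\varphi_1(x^l,y)\le f(x^l)+\langle e_{j(l)},y\rangle\qquad\forall y\in Y .$$

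At $y=y^l$ the right-hand side equals $\varphi_0(x^l,y^l)$. It follows that $\varphi_1=\varphi_0$ at $(x^l,y^l)$, and that $e_{j(l)}$ is a supergradient of $\varphi_1(x^l,\cdot)$ at $y^l$. Since $\varphi_1\ge\varphi_0$, the vector $\nabla\ell_{i(l)}$ is a subgradient of $\varphi_1(\cdot,y^l)$ at $x^l$. Thus the first $t$ answers are also valid for $\varphi_1$. Given these answers, the method proposes the same point $(x^t,y^t)$.

Because $\langle e,b\rangle\ge0$ on $\Lambda$ and $0\in\Lambda$, we have

$$\varphi_1(x,y)\le f(x)+(\langle d,x\rangle-c)_+=\varphi_1(x,b)\qquad\forall x,y .$$

We may assume $u_t>c$. Then $x':=x^t-(u_t-c)d$ lies in the unit ball and satisfies $\langle d,x'\rangle=c$. Let $g$ be the gradient of a piece of $f$ that is active at $x'$, so that $\langle g,d\rangle\ge-1/2$. By the last display, $(g+d,0)$ belongs to the operator of $\varphi_1$ at $(x',b)\in K$. Therefore

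$$\varepsilon_t\ge\langle g+d,x^t-x'\rangle\ge(u_t-c)/2,$$

and (3.3) is proved.

*The speed limit.* Consider

$$\Phi_t:=\min_{c\ge0}\Big\{c+\frac13\sum_{l<t}(u_l-c)_+^3\Big\},$$

and let $c_t$ be a minimizer. The right derivative at $c_t$ is nonnegative, which is precisely the hypothesis of (3.3). Thus $u_t\le c_t+2\varepsilon_t$. Using $c_t$ as a candidate in $\Phi_{t+1}$, we get

$$\Phi_{t+1}\le\Phi_t+\tfrac83\varepsilon_t^3 .$$

By (3.2), $\Phi_{\tau_i+1}=0$. For $t=\tau_{i+1}$, relations (3.1) and (3.2) give $\Phi_t\ge c_t\ge u_t-2\varepsilon_t>s/4$. Hence

$$\sum_{\tau_i<t<\tau_{i+1}}\varepsilon_t^3\ge\frac{3s}{32}.$$

Adding these inequalities for the $\nu$ indices $i>n_0$ yields $\sum_{t=n_0}^N\varepsilon_t^3\ge3\sqrt\nu/64$. This contradicts (3.1). □

**Remark 3.1.** The functions $\varphi_0$ and $\varphi_1$ agree at the past test points. So the theorem remains true if the method also receives the values of $\varphi$. Theorems 2.1 and 3.1 determine the deterministic exponent, but they leave a factor $(\ln t)^{1/6}$ between the bounds. Theorem 3.1 does not cover randomized methods with exact evaluations.

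## 4. Application to noisy evaluations

By a *noisy oracle* we mean one that answers each query $x$ with a fresh random vector $g$, whose law depends only on $x$ and satisfies

$$\mathbb Eg\in F(x),\qquad \mathbb E\|g-\mathbb Eg\|^2\le M^2 . \tag{4.1}$$

We run Algorithm 2.1 with these answers in place of $v^t$. The parameters are now fixed in advance.

**Theorem 4.1.** *Assume* (A) *and* (4.1).

a) *If $\rho_k=(k\ln k)^{-2}$ and $m_k=\lceil\rho_k^{-1}\ln(1/\rho_k)\rceil$, then*

$$(\mathbb E\,r(x^t)^2)^{1/2}\le\frac{CD\ln(t+2)}{(t+1)^{1/3}}\qquad\forall t\ge0 .$$

b) *Let the parameters be given by* (2.2) *with $h_k=1$ for all $k$. Let $U$ be uniform on $(0,1)$ and independent of the oracle, and put $\hat x^t:=x^{\lfloor Ut\rfloor}$. Then the $\hat x^t$ are the test points of a randomized method using at most one projection per evaluation, and*

$$(\mathbb E\,r(\hat x^t)^2)^{1/2}\le\frac{CD}{t^{1/3}}\qquad\forall t\ge1 .$$

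*In both cases the same bound, multiplied by $2M$, holds for $G$.*

*Proof.* The statement about $G$ follows from (2.1).

a) Here $\alpha_k\le\rho_k$, so (2.5) gives $\mathbb E\eta_k\le9\rho_k$. Fix $N\ge6$. Following the suffix averaging argument of [20], let $A_a$ be the mean of $q_a,\dots,q_N$. Jensen's inequality and Lemma 2.2 give

$$\mathbb E(A_a-q_a)_+^2\le\frac{144}{N-a+1}\sum_{k=a}^N\frac1{\ln^2k}\le\frac C{\ln^2N}.$$

For the last inequality, note that the mean of the decreasing terms is largest when $a=6$. Since $A_{a+1}-A_a=(A_a-q_a)/(N-a)$, we have

$$q_N=A_N=6+(A_6-q_6)+\sum_{a=6}^{N-1}\frac{A_a-q_a}{N-a}.$$

Taking positive parts and applying Minkowski's inequality, we obtain $\mathbb Eq_N^2\le C$. By Lemma 2.1 c), $\mathbb E\,r(x^t)^2\le C/N^2$ in stage $N$. In that stage $N-5\le t+1\le CN^3\ln^3N$, and a) follows.

b) Put $\sigma:=1/300$. Lemma 2.1 b) gives

$$\mathbb E\|y^{k+1}-y^k\|^2\le4\,\mathbb E\|y^k-p^k\|^2+6\rho_k\le5\,\mathbb Eq_k^2/k^2 .$$

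Hence $k^2\mathbb E\eta_k\le21\sigma^2\mathbb Eq_k^2$ by (2.5). Lemma 2.2 with $a=6$ now yields

$$\sum_{k=6}^N\mathbb E(q_k-6)^2\le\frac14\sum_{k=6}^N\mathbb Eq_k^2 .$$

These sums are finite because $q_k\le k$. Using $q_k^2\le72+2(q_k-6)^2$, we get $\sum_{k=6}^N\mathbb Eq_k^2\le144N$. As $k^2\le m_k\le Ck^2$, Lemma 2.1 c) implies

$$\sum_{l<t}\mathbb E\,r(x^l)^2\le Ct^{1/3}\qquad\forall t\ge1 .$$

The index $\lfloor Ut\rfloor$ is uniform on $\{0,\dots,t-1\}$, so the bound follows.

When $t$ increases by one, $\lfloor Ut\rfloor$ increases by one or stays fixed. In the first case the method uses the answer at $\hat x^t$ for one step of Algorithm 2.1. In the second case it discards the answer and does not move. □

**Remark 4.1.** If $K$ is a product of strategy sets, the scheme in a) splits among the players. Each needs only the common parameters and their own component of the answer at the current point.

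The next theorem shows that the order in b) cannot be improved. Its proof combines a skew tridiagonal operator, of the kind used for bilinear lower bounds [17], with the random masking of [3].

**Theorem 4.2.** *Let $K$ be the unit ball of an infinite-dimensional Hilbert space, and let $M=2$. For a randomized method, let $\varepsilon_t$ be the supremum of $(\mathbb E\,G(x^t)^2)^{1/2}$ over all affine operators satisfying* (A) *and all oracles satisfying* (4.1). *Then*

$$\varepsilon_N\Big(1+\sum_{t<N}\varepsilon_t^2\Big)\ge\frac1{48}\qquad\forall N\ge1 .$$

*In particular, $\limsup_{t\to\infty}t^{1/3}\varepsilon_t>1/6$.*

*Proof.* Put $\Sigma:=\sum_{t<N}\varepsilon_t^2$, and choose an even integer $n$ with $8\Sigma+1\le n\le8\Sigma+3$. Take $n$ mutually orthogonal families, each consisting of $m$ orthonormal vectors. Independently for each $i$, draw $a_i$ uniformly from the $i$-th family.

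Write $z_i:=\langle x,a_i\rangle$ and $z_0=z_{n+1}:=0$. With $\zeta:=(2n)^{-1/2}$, define

$$Bx:=\frac12\sum_{i=1}^n(z_{i+1}-z_{i-1})a_i,\qquad x^*:=\zeta\sum_{i\text{ even}}a_i,\qquad F(x):=B(x-x^*)=Bx-\frac\zeta2a_1 .$$

The operator $B$ is skew, $\|B\|\le1$ and $\|x^*\|=1/2$. When $F(x)\ne0$, use the point $x^*-F(x)/(2\|F(x)\|)$ in the definition of $G$. This gives the first of the inequalities

$$G(x)\ge\frac{\|F(x)\|}2,\qquad \|F(x)\|\ge\frac{|z_n-\zeta|}{\sqrt{2n}} . \tag{4.2}$$

The second holds because the $n/2$ odd coordinates of $F(x)$ sum to $(z_n-\zeta)/2$.

*The oracle.* Fix $\theta\in(0,\zeta)$. For $x\in K$, let $j$ be the largest index with $|z_j|>\theta$, or $j=1$ if there is none. Put $x':=\sum_{i\le j}z_ia_i$, and write $F(x)=g_0+g_1+g_2$, where

- $g_0$ is the projection of $F(x')$ onto the span of $a_1,\dots,a_j$;
- $g_1:=-z_ja_{j+1}/2$ if $j<n$, and $g_1:=0$ if $j=n$;
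- $g_2:=B(x-x')$, so that $\|g_2\|^2\le\min\{1,n\theta^2\}$.

With fresh independent variables $U_1,U_2$, uniform on $(0,1)$, the oracle returns

$$g_0+\sum_{i=1}^2\mathbf 1_{\{U_i<\|g_i\|^2\}}\frac{g_i}{\|g_i\|^2},$$

where terms with $g_i=0$ are omitted. The answer has mean $F(x)$ and variance at most $2$.

*A restricted run.* Using the same random variables, define a second run of the method, with a counter $k_t$ starting at $k_0=1$. In this run, $j$ is computed from $z_1,\dots,z_{k_t}$ only, and the term containing $g_2$ is always omitted. The counter increases by one exactly when $j=k_t$ and the term containing $g_1$ is returned.

In the restricted run, $x^t\mathbf 1_{\{k_t<i\}}$ depends only on $a_1,\dots,a_{i-1}$ and on the random variables of the method and the oracle. It is therefore independent of $a_i$. By the inequalities of Bessel and Markov,

$$\mathbb P\big(k_t<i,\ |\langle x^t,a_i\rangle|>\theta\big)\le\frac1{m\theta^2}.$$

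Let $E$ be the event that, at every time $t\le N$, we have $U_2\ge n\theta^2$ and $|\langle x^t,a_i\rangle|\le\theta$ for all $i>k_t$. Then

$$\mathbb P(E^c)\le\iota:=(N+1)\,n\Big(\frac1{m\theta^2}+\theta^2\Big).$$

On $E$ the two runs coincide up to time $N$. So the restricted run satisfies $\mathbb E[G(x^t)^2\mathbf 1_E]\le\varepsilon_t^2$.

*Progress of the counter.* If $k_t=k<n$, the counter increases with conditional probability at most $z_k^2/4$. The $(k+1)$-st coordinate of $F(x^t)$ is $(z_{k+2}-z_k)/2$. On $E$, (4.2) therefore gives $|z_k|/2\le2G(x^t)+\theta$. Hence

$$\mathbb P(k_N=n)\le\frac{\mathbb E(k_N-1)}{n-1}\le\frac1{n-1}\sum_{t<N}\big((2\varepsilon_t+\theta)^2+\iota\big).$$

On $E\cap\{k_N<n\}$, (4.2) gives $G(x^N)\ge(\zeta-\theta)/(2\sqrt{2n})$. Let first $m\to\infty$ and then $\theta\to0$. Since $4\Sigma/(n-1)\le1/2$, we obtain $\varepsilon_N^2\ge1/(32n^2)$. Thus

$$\varepsilon_N\ge\frac1{6n}\ge\frac1{48(1+\Sigma)} .$$

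Finally, suppose that $\varepsilon_t\le\kappa t^{-1/3}$ for all large $t$. Then $\sum_{t<N}\varepsilon_t^2\le3\kappa^2N^{1/3}+O(1)$. Letting $N\to\infty$ gives $3\kappa^3\ge1/48$, that is, $\kappa\ge144^{-1/3}>1/6$. □
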